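# Bounding the Parallel Speed-Up of Term Rewriting without Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-innermost rewriting can be exponentially faster than innermost rewriting. We study how much of this speed-up remains if rules do not duplicate variables. For every non-duplicating term rewrite system with finite parallel runtime complexity $p(n)$, we show that the sequential runtime complexity is in $O(n\cdot 2^{\varepsilon p(n)})$ for every $\varepsilon>0$. For linear constructor systems and every integer $k\ge1$, we find the exact limit: parallel complexity $O(n^k)$ implies sequential complexity at most $2^{O(n^k/\log^* n)}$, and a non-confluent linear constructor system attains this bound. The resulting lower bounds on parallel complexity do not require confluence.

## 1 Introduction

Baudon, Fuhs, and Gonnord [1, 2] introduced the parallel-innermost runtime complexity $\mathrm{pirc}_{\mathcal R}$ of a term rewrite system (TRS) $\mathcal R$, together with techniques to bound it automatically. They ask how much faster parallel evaluation can be than sequential evaluation, which is measured by $\mathrm{irc}_{\mathcal R}$. Consider the following TRS, which builds a complete binary tree:

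```
tree(Z) → Z          tree(S(x)) → N(tree(x), tree(x))
```

Its sequential complexity is $2^{\Theta(n)}$, and the Parallel Dependency Tuples of [1] show that its parallel complexity is linear. By a counting argument, no TRS has a speed-up that is more than exponential.

The second rule *duplicates* $x$. So do rules of `doubles` and `recursion_10`, two examples with asymptotic speed-up in [1]. Terms in this model are trees without sharing, so such a rule copies arbitrarily much data in one step. What speed-up is possible if a program has to carry out its copying by rewrite steps?

This paper shows that the answer involves the iterated logarithm. Among TRSs with $\mathrm{pirc}_{\mathcal R}(n)\in O(n)$, the largest possible growth of $\mathrm{irc}_{\mathcal R}(n)$ is as follows.

| Class of TRSs | Largest sequential complexity |
|---|---|
| all | $2^{\Theta(n)}$ (the example above) |
| non-duplicating | at most $2^{o(n)}$ (Theorem 2) |
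| linear constructor systems | $2^{\Theta(n/\log^* n)}$ (Corollary 1, Theorem 3) |

The last row extends to every polynomial degree, and the systems that attain it are non-confluent. These bounds concern the rewrite relation itself. They therefore limit what any refinement of the analysis in [1, 2] can prove.

Section 2 fixes notation. Section 3 derives lower bounds on parallel complexity from sequential complexity, and Section 4 gives the matching construction. We discuss related work in Section 5. All proofs are in the appendix.

## 2 Term Rewriting, Work, and Span

We use standard notions of term rewriting [3]. Signatures and TRSs are finite, and $|t|$ is the number of symbol and variable occurrences in $t$. A TRS is *non-duplicating* iff no variable occurs more often in the right-hand side of a rule than in its left-hand side. It is *left-linear* iff no variable occurs twice in a left-hand side, and *linear* iff this also holds for right-hand sides. Linear TRSs are non-duplicating.

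Root symbols of left-hand sides are *defined*, and all other symbols are *constructors*. A term is *basic* iff its root is its only occurrence of a defined symbol. In a *constructor system*, all left-hand sides are basic.

A *call* is an innermost redex. An innermost step rewrites one call of a term. A *parallel-innermost* step rewrites all of them simultaneously (there must be at least one). A *result* of $t$ is a normal form reachable from $t$ by innermost steps. Results may contain defined symbols.

**Definition 1 (Work, Span, irc, pirc [1]).** We write $\mathrm{work}(t)$ for the supremum of the lengths of innermost rewrite sequences from $t$, and $\mathrm{span}(t)$ for that of parallel-innermost rewrite sequences. Then $\mathrm{irc}_{\mathcal R}(n)$ and $\mathrm{pirc}_{\mathcal R}(n)$ are the suprema of $\mathrm{work}(t)$ and $\mathrm{span}(t)$, respectively, over basic terms $t$ with $|t|\le n$.

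Logarithms have base 2, and $\log^+x=\log\max(1,x)$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and $\log^*x=\min\{i\ge1\mid x\le \mathrm{tow}(i)\}$. A function is *elementarily bounded* iff it is bounded by a fixed iterate of $x\mapsto 2^x$.

Throughout, $c\ge2$ is an integer bounding the sizes of the right-hand sides of $\mathcal R$. We use non-duplication only through the following fact:

$$\text{if $\mathcal R$ is non-duplicating, then $W$ rewrite steps increase the size of a term by at most $cW$.}\tag{1}$$

To compare both costs for the same computation, we use a cost semantics in the style of Blelloch and Greiner [4].

**Definition 2 (Evaluation).** *Evaluations* $t\Downarrow(v,W,T)$ are derived as follows.

- If $t$ is a normal form, then $t\Downarrow(t,0,0)$.
- If $\ell\to r\in\mathcal R$, $\ell\sigma$ is a call, and $r\sigma\Downarrow(v,W,T)$, then $\ell\sigma\Downarrow(v,W+1,T+1)$.
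- If $t_i\Downarrow(v_i,W_i,T_i)$ for all $i$, some $t_i$ is reducible, and $f(v_1,\dots,v_a)\Downarrow(v,W,T)$, then $f(t_1,\dots,t_a)\Downarrow(v,\ W+\sum_iW_i,\ T+\max_iT_i)$.

**Lemma 1 (Adequacy).** A term $t$ reaches the normal form $v$ in $W$ innermost steps iff $t\Downarrow(v,W,T)$ for some $T$. It reaches $v$ in $T$ parallel-innermost steps iff $t\Downarrow(v,W,T)$ for some $W$.

**Definition 3 (Call Complexity, Scales).** Let $F(m)$ be the largest finite value of $\mathrm{work}(u)$ for a call $u$ with $|u|\le m$, or $0$ if there is none. The *scales* of $\mathcal R$ are
$$s_1=2,\qquad s_{j+1}=\max\big(s_j^2,\ 2F(s_j)\big).$$

The function $F$ is non-decreasing. It is well defined because there are only finitely many terms of each size up to variable renaming.

**Lemma 2 (Basic Bounds).**
(a) For every call $t$, we have $\mathrm{span}(t)\le\mathrm{work}(t)\le(c+1)^{\mathrm{span}(t)}$.
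(b) For a left-linear constructor system, $F(m)\le\mathrm{irc}_{\mathcal R}(m)$.

Part (a) is the counting argument mentioned in the introduction.

## 3 Finding Lower Bounds for Parallel Complexity

By (1), a step on a large call hardly changes its size in relative terms. So a term can grow exponentially only through many steps on *small* calls. A small terminating call soon finishes, and larger calls must then take its result apart before growth can resume. These larger calls finish too, and the situation repeats at the next scale.

Our main technical result shows that these costs add up. Each scale well below $\mathrm{work}(t)/|t|$ contributes $\Omega(\log(\mathrm{work}(t)/|t|))$ to the span.

**Theorem 1 (Cost of Scales).** Let $\mathcal R$ be non-duplicating. There is a constant $A$, depending only on $c$, such that for every call $t$ of finite span and every $j\ge1$,
$$\mathrm{work}(t)\ \le\ s_j\cdot|t|\cdot2^{A\cdot\mathrm{span}(t)/j}.$$

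Since $A$ is independent of $j$, we may choose $j$ to suit the computation.

**Theorem 2 (Parallel Complexity Bounds without Duplication).** Let $\mathcal R$ be non-duplicating, and let $p(n)=\mathrm{pirc}_{\mathcal R}(n)$ be finite for all $n$.

(a) For every $\varepsilon>0$, we have $\mathrm{irc}_{\mathcal R}(n)\in O(n\cdot2^{\varepsilon p(n)})$.

(b) Suppose that $\mathcal R$ is a linear constructor system and $p$ is elementarily bounded. With $g(n)=\log^+(\mathrm{irc}_{\mathcal R}(n)/n)$, we have
$$p(n)\in\Omega\big(g(n)\log^*g(n)\big)\qquad\text{and}\qquad \mathrm{irc}_{\mathcal R}(n)\le n\cdot2^{O(p(n)/\log^*p(n))}.$$

**Corollary 1 (Polynomial Parallel Complexity).** If $\mathcal R$ is a linear constructor system with $\mathrm{pirc}_{\mathcal R}(n)\in O(n^k)$ for some $k\ge1$, then $\mathrm{irc}_{\mathcal R}(n)\le2^{O(n^k/\log^*n)}$.

For instance, the techniques of [6] can prove exponential lower bounds on sequential complexity. For a non-duplicating TRS, Theorem 2(a) turns such a bound into a proof that $\mathrm{pirc}_{\mathcal R}(n)\notin O(n)$, without any confluence check.

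It also follows that duplication cannot be compiled away with a constant-factor overhead in span. This fails already for the two rules of the introduction.

**Corollary 2 (Eliminating Duplication Costs Span).** Let $\mathcal R$ be a non-duplicating TRS such that, for all $n$, the complete binary tree of depth $n$ is a result of the basic term $t_n=\mathsf{tree}(\mathsf S^n(\mathsf Z))$. Then $\mathrm{span}(t_n)/n\to\infty$.

The next example shows what explicit copying achieves.

**Example 1 (Copying a Counter).** The following linear constructor system is non-overlapping. It stores a binary counter at the leaves of a tree, and `Un` signals underflow.

```
loop(Ok(x)) → split(dup(x))        loop(Un(x)) → Z
split(Pr(x,y)) → N(loop(dec(x)), loop(dec(y)))
dup(0) → Pr(0,0)                   dup(1) → Pr(1,1)
dup(N(x,y)) → zip(dup(x), dup(y))
zip(Pr(x,x'), Pr(y,y')) → Pr(N(x,y), N(x',y'))
dec(1) → Ok(0)                     dec(0) → Un(1)
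dec(N(x,y)) → lo(x, dec(y))
lo(x,Ok(y)) → Ok(N(x,y))           lo(x,Un(y)) → hi(dec(x), y)
hi(Ok(x),y) → Ok(N(x,y))           hi(Un(x),y) → Un(N(x,y))
```

Let $w$ hold the digits of $n$ in a complete tree of depth $h=\log\log n+O(1)$. Then $\mathsf{loop}(\mathsf{Ok}(w))$ yields the complete tree of depth $n$. Copying the counter has span $O(h)$, and a decrement that flips $f$ digits has span $O(h+f)$. Counting down from $n$ flips $O(n)$ digits in total. So this start term has span $O(n\log\log n)$ and work $2^{\Omega(n)}$.

## 4 From Copying to Guessing

The factor $\log\log n$ in Example 1 is paid at every level of the output tree. To reach $\log^*n$, we make the copies for many levels at once. We grow a large blank tree, *guess* a copy in each of many subtrees, and check all guesses in parallel. Each subtree guesses one term in triplicate. One instance is kept, and the other two are used up in comparisons with the left and right neighbours.

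The blank tree is grown by the same method, so the construction is an interpreter `run` for small programs. The program $\mathsf N(x,y)$ means: run $x$, turn its result into copies of $y$, and run all these copies. The leaves of a program carry tokens $\mathsf S$, and entering $x$ costs one token per leaf. The tokens keep the span linear on *all* basic terms, including ill-formed programs.

**Definition 4 (The TRS $\mathcal R_1$).** Let $\Gamma=\{\mathsf Z,\mathsf S,\mathsf L,\mathsf N\}$, with arities $0,1,1,2$. The TRS $\mathcal R_1$ has the following rules, where $0\le i<40$ and $\gamma\in\Gamma$ has arity $e$.

```
(R1)  run(x) → big_40
(R2)  run(N(N(x,y),z)) → run(N(x,N(y,z)))
(R3)  run(N(x,y)) → first(pay(x), y)

big_0 → Z                       big_{i+1} → N(big_i, big_i)

first(Ok(x), y) → check(deal(run(x)), y)
check(Q(l,t,r,a,b), y) → go(eq(N(y,a), N(l,b)), t)
go(Z, t) → map(t)
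map(L(x)) → run(x)              map(N(x,y)) → N(map(x), map(y))

pay(L(S(x))) → Ok(L(x))         pay(N(x,y)) → both(pay(x), pay(y))
both(Ok(x), Ok(y)) → Ok(N(x,y))

deal(x) → leaf(guess(x))        deal(N(x,y)) → join(deal(x), deal(y))
leaf(Tr(x,y,z)) → Q(x, L(y), z, Z, Z)
join(Q(l,t,r,a,b), Q(l',t',r',a',b'))
        → Q(l, N(t,t'), r', N(r,N(a,a')), N(l',N(b,b')))

guess(N(x_1,x_2)) → mk_γ(guess(x_1), …, guess(x_e))
mk_γ(Tr(x_1,y_1,z_1), …, Tr(x_e,y_e,z_e))
        → Tr(γ(x_1,…,x_e), γ(y_1,…,y_e), γ(z_1,…,z_e))

eq(γ(x_1,…,x_e), γ(y_1,…,y_e)) → and_e(eq(x_1,y_1), …, eq(x_e,y_e))
and_e(Z, …, Z) → Z
```

This is a linear constructor system. It is not confluent, and unsuccessful choices lead to normal forms that contain defined symbols.

We use four measures of the top part of a term that consists of symbols $\mathsf N$. All four are $0$ on terms whose root is not $\mathsf N$. For $p=\mathsf N(x,y)$, let
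$$\begin{aligned}
\mathrm{nodes}(p)&=1+\mathrm{nodes}(x)+\mathrm{nodes}(y), & \mathrm{dep}(p)&=1+\max(\mathrm{dep}(x),\mathrm{dep}(y)),\\
\mathrm{off}(p)&=\mathrm{nodes}(x)+\mathrm{off}(y), & \mathrm{full}(p)&=1+\min(\mathrm{full}(x),\mathrm{full}(y)).
\end{aligned}$$
Thus $\mathrm{off}$ counts the nodes off the rightmost path.

**Lemma 3 (Linear Span).** For every normal form $p$, we have $\mathrm{span}(\mathsf{run}(p))\le300|p|+\mathrm{off}(p)$, and every result $v$ of $\mathsf{run}(p)$ has $\mathrm{dep}(v)\le40(\mathrm{nodes}(p)+1)$. Moreover, $\mathrm{pirc}_{\mathcal R_1}(n)\in O(n)$.

Large work arises from balanced programs. Let $P(0,q)=\mathsf L(\mathsf S^q(\mathsf Z))$ and $P(h+1,q)=\mathsf N(P(h,q),P(h,q))$, so $|P(h,q)|=2^h(q+3)-1$. We run such a program in blocks of about $h^2$ leaves. The number of tokens needed per leaf is then
$$\kappa(h)=1\quad(1\le h\le16),\qquad\kappa(h)=1+\kappa(\lceil2\log h\rceil)\quad(h>16).$$
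Note that $\kappa(h)\le h$ and $\kappa(h)\in O(\log^*h)$.

**Lemma 4 (Large Results).** For all $h\ge1$, the term $\mathsf{run}(P(h,\kappa(h)))$ has a result $v$ with $\mathrm{full}(v)\ge2^{h+1}$.

For $k\ge2$, the TRS $\mathcal R_k$ extends $\mathcal R_1$ by rules that first build a program of size $O(n^k)$:

```
start(x_1,…,x_k) → run(graft(x_1, … graft(x_{k-1}, x_k) … ))
graft(Z,z) → z                  graft(N(x,y),z) → fork(x, y, copy(z))
fork(x, y, Tr(z_1,z_2,z_3)) → N(graft(x,z_1), graft(y,z_2))
copy(γ(x_1,…,x_e)) → mk_γ(copy(x_1), …, copy(x_e))
```

**Theorem 3 (Tightness).** For every integer $k\ge1$, the non-confluent linear constructor system $\mathcal R_k$ satisfies
$$\mathrm{pirc}_{\mathcal R_k}(n)\in\Theta(n^k)\qquad\text{and}\qquad\mathrm{irc}_{\mathcal R_k}(n)=2^{\Theta(n^k/\log^*n)}.$$

Hence $\log^*$ cannot be replaced by an asymptotically larger function in Theorem 2(b) or Corollary 1.

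## 5 Related Work, Conclusion, and Future Work

*Related work.* The closest work is that of Baudon, Fuhs, and Gonnord [1, 2]. They give a syntactic criterion for $\mathrm{pirc}_{\mathcal R}=\mathrm{irc}_{\mathcal R}$. They also obtain lower bounds for individual TRSs with a confluent parallel-innermost relation, by applying sequential techniques [6] to a transformed system. Fernández, Godoy, and Rubio [5] showed that innermost and parallel-innermost termination coincide. Lemma 2(a) is a routine quantitative form of this fact, and we claim no novelty for Lemmas 1 and 2. We know of no earlier improvement of that bound for non-duplicating or linear systems.

Work and span of functional programs are formalised by cost semantics in [4]. For a given program, they can be bounded by type systems [7] or program logics [9]. Gimenez and Moser [8] analyse sequential and parallel costs of interaction nets, another model with explicit copying. Our results concern the relation between the two costs over a whole class of programs.

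*Conclusion and future work.* We have determined the largest speed-up of parallel-innermost rewriting for linear constructor systems of polynomial parallel complexity, up to a constant factor in the exponent. Our lower bounds cover confluent and non-confluent systems, but the matching construction relies on guessing. We leave open whether a confluent system can attain the bound, or whether the factor $\log\log$ seen in Example 1 is unavoidable for such systems.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof (of Lemma 1).* Under either strategy, $f(t_1,\dots,t_a)$ cannot be rewritten at the root until all arguments are normal forms. Until then, an innermost sequence interleaves independent sequences for the arguments, so their lengths add up. A parallel-innermost sequence runs them simultaneously, so its length is their maximum. Induction on sequence length and then on term size turns sequences into evaluations. Induction on evaluations gives the converse. ∎

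The same decomposition shows that $\mathrm{span}(f(t_1,\dots,t_a))$ is at most $\max_i\mathrm{span}(t_i)$ plus the supremum of $\mathrm{span}(f(v_1,\dots,v_a))$ over results $v_i$ of $t_i$. We use this freely.

*Proof (of Lemma 2).* (a) Every parallel step can be serialised, which gives the first inequality. For the second, we may assume that $\mathrm{span}(t)$ is finite and use induction on it.

An innermost sequence from $t$ starts with a root step $\ell\sigma\to r\sigma$. Every later step belongs to the rewriting of a call $u_\pi$ that arises at a non-variable position $\pi$ of $r$ once the arguments at $\pi$ are normalised. By Lemma 1, parallel steps can produce the same arguments. So $u_\pi$ occurs in a term that $t$ reaches in at least one parallel step, and $\mathrm{span}(u_\pi)<\mathrm{span}(t)$. The sequence therefore has length at most $1+c(c+1)^{\mathrm{span}(t)-1}\le(c+1)^{\mathrm{span}(t)}$.

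(b) In a call $u$, replace the maximal proper subterms with defined root by fresh variables. This gives a basic term $t$ with $|t|\le|u|$ and $u=t\theta$, where $\theta$ maps the fresh variables to normal forms with defined root. Left-hand sides are linear and have no defined symbols below the root. So for every term $s$, the same rules apply at the same positions in $s$ and in $s\theta$. Hence $\mathrm{work}(u)=\mathrm{work}(t)$. ∎

### A.2 Proof of Theorem 1

We assign a potential to a computation that performs $W$ steps from a term of size $m$. For $m,W\ge1$, let
$$E(m,W)=\sum_{j\ge1}\log^+\frac{W}{m\,s_j},\qquad\Psi(m,W)=\lambda\log W+E(m,W).$$
The constant $\lambda>0$ is fixed in Lemma 6. The function $\Psi$ is non-increasing in $m$, and $\Psi(m,1)=0$. The next two lemmas show that, up to additive constants, it composes like span.

**Lemma 5 (Parallel Composition).** Consider at most $c$ pairs $m_i,W_i\ge1$ with $\sum_i m_i\le m$ and $\sum_iW_i=W\ge1$. Then
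$$\Psi(m,W)\le\max_i\Psi(m_i,W_i)+\lambda\log c.$$

*Proof.* Let $k$ be the number of indices $j$ with $s_j<W/m$. Then
$$\Psi(m,W)=(\lambda+k)\log W-k\log m-\sum_{j\le k}\log s_j,$$
and $\Psi(m_i,W_i)$ is at least the same expression with $m_i,W_i$ in place of $m,W$.

The numbers $W_i/W$ sum to $1$, and the numbers $(\lambda/c+km_i/m)/(\lambda+k)$ sum to at most $1$. So for some $i$,
$$\frac{W_i}{W}\ \ge\ \frac{\lambda/c+k\,m_i/m}{\lambda+k}\ \ge\ c^{-\lambda/(\lambda+k)}\Big(\frac{m_i}{m}\Big)^{k/(\lambda+k)},$$
by the weighted inequality of arithmetic and geometric means. Taking logarithms gives
$$\Psi(m_i,W_i)-\Psi(m,W)\ \ge\ (\lambda+k)\log\frac{W_i}{W}-k\log\frac{m_i}{m}\ \ge\ -\lambda\log c.\qquad∎$$

**Lemma 6 (Sequential Composition).** There is a $\lambda>0$, depending only on $c$, with the following property. For all integers $m,U,V\ge1$ with $m'=m+cU$ and $V\le F(m')$,
$$\Psi(m,U+V)\le\Psi(m,U)+\Psi(m',V)+3\lambda.$$

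*Proof.* Let $W=U+V$, $X=\min(U,V)$, $Y=\max(U,V)$, and
$$\Delta=E(m,W)-E(m,U)-E(m',V).$$
Since $\log W+\log(4X)\le\log U+\log V+3$, it suffices to find $\lambda$ with $\Delta\le\lambda\log(4X)$.

The function $\log(4y)/y$ decreases for $y\ge1$, so
$$\frac xy\log(4y)\le\log(4x)\qquad\text{for }1\le x\le y.\tag{2}$$
Let $k$ be the number of indices $j$ with $s_j<W/m$. Only $j\le k$ contribute to $E(m,W)$. If $k=0$, then $\Delta\le0$, so let $k\ge1$. We have $2^k\le s_k<W\le2Y$. With $\log(1+z)\le2z$ and (2), this gives
$$k\log(1+X/Y)\le2\log(4X).\tag{3}$$

*Case 1: $V\le U$.* Each of the first $k$ summands of $E(m,W)$ exceeds the corresponding summand of $E(m,U)$ by at most $\log(1+V/U)$. By (3), $\Delta\le2\log(4X)$.

*Case 2: $U<V$.* From $W/m=(V/m')(1+U/V)(1+cU/m)$ and (3), we obtain
$$\Delta\le2\log(4U)+\sum_{j\le k}\delta_j,\qquad\text{where }\ \delta_j=\log\Big(1+\frac{cU}{m}\Big)-\log^+\frac{U}{m\,s_j}.$$
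If $k\ge2$, then $2F(s_{k-1})\le s_k<2V\le2F(m')$, and thus $s_{k-1}<m'$. As $\log s_j$ at least doubles with each $j$, we get for all $k\ge1$
$$k-1\le\log m',\qquad\sum_{j<k}\log s_j\le2\log m'.\tag{4}$$

If $U\le m$, then $m'\le2cm$ and $\delta_j\le2cU/m$. By (4) and (2),
$$\sum_{j\le k}\delta_j\le2c\,\frac Um\log(4cm)\le2c\big(\log(4U)+\log c\big).$$

If $U>m$, then $m'\le2cU$ and $1+cU/m\le2cU/m$. Thus $\delta_j\le\log(2c)+\log s_j$ for $j<k$, and $\delta_k\le\log(2cU)$. By (4),
$$\sum_{j\le k}\delta_j\le\big(\log(2c)+3\big)\log(2cU).$$

In every case, $\Delta$ is at most $\log(4X)$ times a constant that depends only on $c$. ∎

*Proof (of Theorem 1).* Let $\mu=\lambda\log c+3\lambda$ and $A=\mu c+3\lambda$. We show by induction on $W$ that every evaluation $u\Downarrow(v,W,T)$ of a call $u$ of finite work satisfies
$$\Psi(|u|,W)\le AT.\tag{5}$$
We have $u=\ell\sigma$ and $r\sigma\Downarrow(v,W-1,T-1)$ for a rule $\ell\to r$. All calls in this evaluation have finite work, because they occur in terms reachable from $u$.

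For each subterm occurrence $r'$ of $r$, the evaluation of $r\sigma$ induces an evaluation $r'\sigma\Downarrow(v',W',T')$. By an inner induction on $r'$, we show
$$W'\ge1\quad\Longrightarrow\quad\Psi(|r'\sigma|,W')\le AT'+\mu|r'|.\tag{6}$$
Variables are instantiated by normal forms, so $W'\ge1$ implies $r'=f(r_1,\dots,r_a)$. Let $m=|r'\sigma|$, $r_i\sigma\Downarrow(v_i,W_i,T_i)$, and $f(v_1,\dots,v_a)\Downarrow(v',V,T_V)$. Let $U=\sum_iW_i$ and $T_U=\max_iT_i$, where $\max\emptyset=0$. Then $W'=U+V$ and $T'=T_U+T_V$.

If $U\ge1$, apply Lemma 5 to the arguments with $W_i\ge1$. The inner hypothesis gives
$$\Psi(m,U)\le AT_U+\mu(|r'|-1)+\lambda\log c.$$
If $V\ge1$, then $f(v_1,\dots,v_a)$ is a call, and its size is at most $m+cU$ by (1). Hence $V\le F(m+cU)$. Since $V<W$, the outer hypothesis gives
$$\Psi(m+cU,V)\le AT_V.$$
If $U=0$ or $V=0$, one of these two bounds implies (6). Otherwise Lemma 6 combines them into (6).

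We return to (5), which is trivial for $W=1$. For $W>1$, we have $W-1\le F(|u|+c)$ and $|r\sigma|\le|u|+c$. Lemma 6 with $U=1$ and (6) with $r'=r$ yield
$$\Psi(|u|,W)\le\Psi(|u|+c,W-1)+3\lambda\le A(T-1)+\mu c+3\lambda=AT.$$

Finally, let $t$ be a call of finite span. By Lemmas 2(a) and 1, it has finite work and an evaluation with $W=\mathrm{work}(t)$ and $T\le\mathrm{span}(t)$. The first $j$ summands of $E$ give
$$j\log\frac{W}{|t|\,s_j}\le E(|t|,W)\le A\cdot\mathrm{span}(t).\qquad∎$$

### A.3 Proofs of Theorem 2 and Corollaries 1 and 2

*Proof (of Theorem 2).* Every basic term is a call or a normal form. By Theorem 1,
$$\mathrm{irc}_{\mathcal R}(n)\le s_j\cdot n\cdot2^{Ap(n)/j}\qquad\text{for all }j\ge1.$$
For (a), fix $j\ge A/\varepsilon$.

For (b), Lemma 2 shows that $F$ is elementarily bounded. So there is an integer $b\ge1$ with $s_j\le\mathrm{tow}(bj)$ for all $j$. Write $g=g(n)$ and $p=p(n)$, so that $g\le\log s_j+Ap/j$.

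If $g$ exceeds a suitable constant, choose $j=\lfloor(\log^*g-1)/b\rfloor\ge1$. Then $s_j<g$ and $\log s_j\le g/2$, so $p\ge gj/(2A)$. If $g$ is positive but at most that constant, we use $p\ge1$. Altogether, $g\log^*g\in O(p)$.

For the second bound, either $g\le\sqrt p$, or $g>\sqrt p$ and hence $\log^*p\in O(\log^*g)$. In both cases, $g\in O(p/\log^*p)$. ∎

*Proof (of Corollary 1).* We have $g(n)\log^*g(n)\in O(n^k)$. Distinguishing $g(n)\le\sqrt n$ from $g(n)>\sqrt n$ gives $g(n)\in O(n^k/\log^*n)$. This bound also absorbs the additional summand $\log n$. ∎

*Proof (of Corollary 2).* By (1), $\mathrm{work}(t_n)\ge(2^n-n-2)/c$. Fix $j$. Theorem 1 gives $\mathrm{span}(t_n)\ge(j/A)(n-O(\log n))$ if the span is finite, and this bound is trivial otherwise. So $\liminf_n\mathrm{span}(t_n)/n\ge j/A$ for every $j$. ∎

### A.4 Proof of Lemma 3

A *$\Gamma$-term* is a ground term over $\Gamma$. Let $\mathrm{ht}(u)$ be the number of symbols on a longest path of $u$. The following facts hold for arbitrary normal forms $u,v$. Each follows by structural induction on $v$.

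**(P)** The term $\mathsf{pay}(v)$ has span at most $2\,\mathrm{dep}(v)+1$. If it has a result $\mathsf{Ok}(v')$, then $\mathrm{nodes}(v')=\mathrm{nodes}(v)$ and $|v'|=|v|-(\mathrm{nodes}(v)+1)$. Indeed, success removes one token at each of the $\mathrm{nodes}(v)+1$ leaves.

**(E)** The term $\mathsf{eq}(u,v)$ has span at most $2\,\mathrm{ht}(v)$. It has the result $\mathsf Z$ iff $u$ and $v$ are the same $\Gamma$-term.

**(G)** The term $\mathsf{guess}(v)$ has span at most $2\,\mathrm{dep}(v)$. Each result with root $\mathsf{Tr}$ is $\mathsf{Tr}(w,w,w)$ for a $\Gamma$-term $w$ with $\mathrm{ht}(w)\le\mathrm{dep}(v)$. Every $\Gamma$-term $w$ with $\mathrm{ht}(w)\le\mathrm{full}(v)$ occurs in this way.

**(D)** The term $\mathsf{deal}(v)$ has span at most $2\,\mathrm{dep}(v)+2$. In each result $\mathsf Q(l,t,r,a,b)$:

- all five arguments are $\Gamma$-terms of height at most $2\,\mathrm{dep}(v)+1$;
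- $t$ is a tree of symbols $\mathsf N$ with $\mathrm{dep}(t)\le\mathrm{dep}(v)$, whose leaves from left to right are $\mathsf L(w_1),\dots,\mathsf L(w_d)$;
- $l=w_1$ and $r=w_d$, and $a=b$ iff $w_1=\dots=w_d$.

For (D), the first `deal` rule is covered by (G). The second adds at most $2$ to the span and to the heights. Its last two components, $\mathsf N(r,\mathsf N(a,a'))$ and $\mathsf N(l',\mathsf N(b,b'))$, are equal iff the guesses agree within each half and across the boundary between the halves.

We prove the two claims about $\mathsf{run}(p)$ together, by lexicographic induction on $(|p|,\mathrm{off}(p))$. We distinguish the rule used in the first step.

*Rule (R1).* The evaluation takes $42$ parallel steps, and its result has depth $40$.

*Rule (R2).* This step preserves $|p|$ and $\mathrm{nodes}(p)$ and decreases $\mathrm{off}(p)$ by one. Both claims follow from the induction hypothesis.

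*Rule (R3).* Let $p=\mathsf N(x,y)$, $e=\mathrm{nodes}(x)+1$, and $D=40e$. If $\mathsf{pay}(x)$ does not yield a term $\mathsf{Ok}(x')$, rewriting stops within $2e$ parallel steps, in a result with $\mathrm{dep}=0$.

Otherwise we reach $\mathsf{check}(\mathsf{deal}(\mathsf{run}(x')),y)$. By (P) and the induction hypothesis, every result of $\mathsf{run}(x')$ has $\mathrm{dep}\le D$. If `check` or `go` cannot be rewritten, the overall result again has $\mathrm{dep}=0$. If both can, then by (D) and (E) we reach $\mathsf{map}(t)$, where $\mathrm{dep}(t)\le D$ and all leaves of $t$ are $\mathsf L(y)$. The overall result $v$ then satisfies
$$\mathrm{dep}(v)\le D+40(\mathrm{nodes}(y)+1)=40(\mathrm{nodes}(p)+1).$$

Apart from $\mathsf{run}(x')$ and the parallel calls $\mathsf{run}(y)$, the phases take at most the following numbers of parallel steps.

| (R3) | `pay` | `first` | `deal` | `check` | `eq` | `go` | `map` |
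|---|---|---|---|---|---|---|---|
| $1$ | $2e-1$ | $1$ | $2D+2$ | $1$ | $4D+4$ | $1$ | $D+1$ |

The entry for `eq` uses $\mathrm{ht}(\mathsf N(l,b))\le2D+2$. The sum is $282e+10\le300e$. Since $|x'|=|x|-e$ and $\mathrm{off}(x')\le\mathrm{nodes}(x)$, the total number of steps is at most
$$300e+\big(300(|x|-e)+\mathrm{nodes}(x)\big)+\big(300|y|+\mathrm{off}(y)\big)\le300|p|+\mathrm{off}(p).$$
This completes the induction.

It remains to consider basic terms with other roots. For `pay`, `eq`, `guess`, and `deal`, the span is linear by the four facts. For any normal form $t$, the span of $\mathsf{map}(t)$ is at most $\mathrm{dep}(t)+1+301|t|$. Together with (E), this also covers `go` and `check`. The calculation for (R3) bounds the span of $\mathsf{first}(\mathsf{Ok}(x),y)$ by $\mathrm{span}(\mathsf{run}(x))+\mathrm{span}(\mathsf{run}(y))+O(|x|)$. All remaining basic terms have bounded span. ∎

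### A.5 Proof of Lemma 4

Let $\varphi(p)$ be the maximum of $\mathrm{full}(v)$ over the results $v$ of $\mathsf{run}(p)$. It exists by Lemma 3.

Fix $0\le h'<h$ and $q\ge1$. Let $H=2h+q+1$ and $\delta=\varphi(P(h',q-1))-H$. We claim that
$$\varphi(P(h,q))\ge(2^{h-h'}-1)\,\delta.\tag{7}$$
We may assume $\delta\ge0$. We first show by induction on $i$, for $h'\le i<h$, that
$$\varphi(\mathsf N(P(i,q),y))\ge2^{i-h'}\delta+\varphi(y)\quad\text{for all $\Gamma$-terms $y$ with }\mathrm{ht}(y)\le H-i.\tag{8}$$

For $i=h'$, apply (R3). Payment yields $P(h',q-1)$, and running this program can produce a term $v$ with $\mathrm{full}(v)=\delta+H$. Let `deal` descend exactly $\delta$ levels of $v$. All subterms at this level have $\mathrm{full}\ge H$, so by (G) we can guess $y$ in each of them. The check succeeds, and `map` places $\mathsf{run}(y)$ at every leaf of a complete tree of depth $\delta$. This proves (8) for $i=h'$.

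For $i>h'$, rule (R2) changes the program to $\mathsf N(P(i-1,q),y')$ with $y'=\mathsf N(P(i-1,q),y)$. Since $\mathrm{ht}(P(i-1,q))=i+q+1\le H-i$, we have $\mathrm{ht}(y')\le H-(i-1)$. Applying the induction hypothesis to $y'$ and then to $y$ gives (8).

As $\mathrm{ht}(P(i,q))=i+q+2\le H-i$ for $i<h$, we may take $y=P(i,q)$ in (8). Thus $\varphi(P(i+1,q))\ge2^{i-h'}\delta+\varphi(P(i,q))$. Summing over $i$ proves (7).

Now let $\alpha(h)=\varphi(P(h,\kappa(h)))/2^h$. By Lemma 3, $\alpha(h)\le40$.

For $1\le h\le16$, use (7) with $h'=0$ and $q=1$. Here $\varphi(P(0,0))=40$ and $H\le34$, so $\alpha(h)\ge6(1-2^{-h})\ge3$.

For $h>16$, use $h'=\lceil2\log h\rceil$ and $q=\kappa(h)$. We have $H\le4h$, $h^2\le2^{h'}\le2h^2$, and $20h^3\le2^h$. So (7) gives
$$\alpha(h)\ge(1-2^{h'-h})\big(\alpha(h')-H2^{-h'}\big)\ge\alpha(h')-\frac{80h^2}{2^h}-\frac4h\ge\alpha(h')-\frac8h.$$
If also $h'>16$, then $h>2^{(h'-1)/2}\ge2h'$. The losses along the recursion therefore sum to at most $\frac8{17}(1+\frac12+\frac14+\cdots)<1$. Hence $\alpha(h)\ge2$ for all $h\ge1$. ∎

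### A.6 Proof of Theorem 3

*Upper bound on span.* For $k=1$, this is Lemma 3. Let $k\ge2$. The proofs of Lemmas 3 and 4 apply unchanged to $\mathcal R_k$, since the new rules only define new symbols.

For a normal form $z$, the term $\mathsf{copy}(z)$ has work at most $2|z|$. Its only possible result with root $\mathsf{Tr}$ is $\mathsf{Tr}(z,z,z)$, which it reaches if $z$ is a $\Gamma$-term. By induction on the normal form $x$, the term $\mathsf{graft}(x,z)$ has work at most $4|x||z|$. By (1), its results have size $O(|x||z|)$.

So basic terms of size at most $n$ with root `copy`, `graft`, or `fork` have work $O(n^2)$. Those with root `start` take $O(n^k)$ steps to reach $\mathsf{run}(p)$ for a normal form $p$ of size $O(n^k)$. Lemma 3 gives $\mathrm{pirc}_{\mathcal R_k}(n)\in O(n^k)$.

*Lower bound on work.* Let $n$ be large, and let $K=\max\{\kappa(i)\mid1\le i\le k\log n\}$, so $K\in O(\log^*n)$. Put
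$$h_0=\Big\lfloor\log\frac n{4k}\Big\rfloor,\qquad h_1=\Big\lfloor\log\frac n{2(K+3)}\Big\rfloor,\qquad h=(k-1)h_0+h_1.$$
Then $1\le h\le k\log n$ and $2^h\in\Omega(n^k/\log^*n)$. Let $B$ be the complete $\mathsf N$-tree of depth $h_0$ with leaves $\mathsf Z$. Choose
$$t=\mathsf{run}(P(h_1,\kappa(h)))\quad\text{if }k=1,\qquad t=\mathsf{start}(B,\dots,B,P(h_1,\kappa(h)))\quad\text{if }k\ge2.$$
This is a basic term of size at most $n$, and it reaches $\mathsf{run}(P(h,\kappa(h)))$. By Lemma 4, it has a result of size at least $2^{2^{h+1}}$. By (1),
$$\mathrm{irc}_{\mathcal R_k}(n)\ge\big(2^{2^{h+1}}-n\big)/c\ge2^{\Omega(n^k/\log^*n)}.$$

Corollary 1 gives the matching upper bound on $\mathrm{irc}_{\mathcal R_k}$, and Theorem 2(b) gives $\mathrm{pirc}_{\mathcal R_k}(n)\in\Omega(n^k)$. ∎
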